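\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,times}
\usepackage[hmargin=1in,height=8.5in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lo}{\underline{\gamma}}
\newcommand{\up}{\overline{\gamma}}
\allowdisplaybreaks[1]

\title[The bail-out dividend problem with dividend smoothing]{On the bail-out dividend problem with dividend smoothing for Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the bail-out dividend problem with regime switching and a bounded dividend rate when changes of the dividend are costly or restricted. One formulation covers proportional costs for raising and cutting dividends, the ratcheting constraint and the drawdown constraint. The surplus is a Markov additive process with finitely many regimes and integrable jumps of both signs. Each regime must have a Gaussian part or arbitrarily small claims and, if it has bounded variation, a drift above the dividend cap. We prove that the optimal dividend process is unique and is governed by three nondecreasing curves in each regime. For ratcheting in a single spectrally negative regime, the optimal curve is determined by a scalar differential equation written with scale functions. For spectrally negative models with a Gaussian part in every regime, a small cost $K$ on changes of the dividend rate lowers the value by an explicit multiple of $K^{2/3}$ to leading order.
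\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} capital injection, dividend smoothing, ratcheting, drawdown constraint, regime switching, supermodularity, scale function.}

\section{Introduction}

In the bail-out dividend problem, shareholders collect dividends from a company and must cover all its deficits at a proportional cost. Avram et al.\ \cite{APP} solved it for spectrally negative L\'evy processes by reflecting the surplus at two barriers. Since singular dividends are impractical, P\'erez et al.\ \cite{PYY} required a bounded dividend rate and proved that a refraction-reflection strategy is optimal. Noba, P\'erez and Yu \cite{NPY} extended this to spectrally negative Markov additive processes, with one threshold for each regime. For singular or periodic dividends, more general Markov additive models are treated in \cite{MNPY,Noba}.

A bound on the rate makes the cumulative dividend regular, but not the dividend itself. The optimal rate in \cite{NPY} alternates between zero and its cap, and in the presence of a Gaussian part it does so infinitely often as soon as the threshold is reached. Companies, by contrast, change their dividends slowly and avoid cuts \cite{Lintner}. The aim of implementable dividends thus leads to a further question: does a threshold structure survive when the dividend cannot be changed freely?

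The current dividend level is then a second state variable, and thresholds become free boundaries. Most of the literature concerns the ratcheting constraint, which forbids cuts, and the drawdown constraint, which limits them; see \cite{AAM20,AAM23,GX24} for problems stopped at ruin. With capital injections, ratcheting was studied in the Cram\'er--Lundberg model by Wang et al.\ \cite{WXY}, using viscosity solutions and finite sets of rates, and by Guan and Xu \cite{GX26}, who obtained a strong solution and an optimal strategy. These works analyze the HJB equation of one particular model. Under regime switching and without bail-outs, a single switching curve cannot be expected: the numerical example in \cite{RS} has several bands.

The present paper shows that, with bail-outs, the answer is positive for a wide class of Markov additive processes. The company maintains a \emph{declared level} of dividends, pays proportional costs to move it, and chooses the actual rate in a band attached to this level. Under Assumptions \ref{A1}--\ref{A3} we obtain three results.

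\begin{itemize}
\item Theorem \ref{main} shows that three nondecreasing curves in each regime describe an optimal strategy. Two of them say when to raise and when to cut the declared level, and the third is a refraction threshold. The optimal dividends and injections are unique. Adjustment costs, ratcheting and drawdown are special cases, and no verification condition remains to be checked.
\item Theorem \ref{ratchet} solves the ratcheting problem for a single spectrally negative regime in terms of scale functions and one scalar differential equation.
\item Theorem \ref{small} gives the exact leading-order price of small adjustment costs in the model of \cite{NPY} with Gaussian parts. An asymptotically optimal rule is obtained by splitting each of its thresholds into two.
\end{itemize}

The proof of the main theorem does not use the HJB equation. It has two steps.

\begin{itemize}
\item[(i)] We consider an auxiliary problem with decisions on a time grid, and show by a fixed point argument that the value function is concave and supermodular in the surplus and the declared level. This induction comes from discrete-time production smoothing, where policies with two curves go back to Beckmann \cite{Beckmann} and Sobel \cite{Sobel}; see also Topkis \cite{Topkis}.
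\item[(ii)] In continuous time, we prove that the injection cost is strictly convex enough to determine the optimal dividends. Local modifications of an optimal strategy then show that it acts only on the curves, and uniqueness forces it to act whenever it reaches them.
\end{itemize}

We do not obtain formulas for the curves outside the setting of Theorem \ref{ratchet}. Also, the feedback rules always have an optimal solution, but we prove that they have no other solution only in the cases listed in Theorem \ref{main}(iii).

Section \ref{sec2} collects preliminaries. Section \ref{sec3} formulates the problem and states the results. Steps (i) and (ii) occupy Sections \ref{sec4} and \ref{sec5}. Section \ref{sec6} treats ratcheting and Section \ref{sec7} small costs. The dynamic programming principle is proved in Appendix \ref{secA}.

\section{Preliminaries}\label{sec2}

\subsection{Markov additive processes}
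Let $H$ be a Markov chain on a finite set $E$ with generator $(q_{ij})$, and put $q_i=\sum_{j\ne i}q_{ij}$. While $H=i$, the process $X$ evolves as a L\'evy process $X^i$ with Gaussian coefficient $\sigma(i)\geq0$ and L\'evy measure $\Pi(i,\cdot)$. When $H$ moves from $i$ to $j$, $X$ jumps by an independent copy of a random variable $J_{ij}$. All these ingredients are independent, and jumps may have either sign. We take $X_0=0$ and use the usual augmentation $(\cF_t)$ of the filtration of $(X,H)$. We write $\E_i$, or simply $\E$, for expectation when $H_0=i$.

\subsection{Scale functions}
Consider a spectrally negative L\'evy process with non-monotone paths and Laplace exponent $\psi$. Fix $q>0$ and let $\Phi$ be the positive root of $\psi=q$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-q)$. Put
\[
\overline W(x)=\int_0^xW(y)\,dy,\qquad Z=1+q\overline W,\qquad \overline Z(x)=\int_0^xZ(y)\,dy,
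\]
and $W*g(x)=\int_0^xW(x-y)g(y)\,dy$. The excursion representation of $W$ \cite[Chapter 8]{K} shows that, with $W'$ the right derivative,
\begin{equation}\label{logc}
W'/W\text{ is nonincreasing on }(0,\infty),\text{ exceeds }\Phi,\text{ and tends to }\Phi.
\end{equation}
Let $U$ be the process reflected at zero, $R$ its regulator, and $\tau_y$ its hitting time of $y$. For $0\le x\le y$, by \cite{Pistorius,APP},
\begin{gather}
\E_xe^{-q\tau_y}=\frac{Z(x)}{Z(y)},\qquad
\E_x\int_{[0,\tau_y]}e^{-qt}dR_t=l(y)\frac{Z(x)}{Z(y)}-l(x),\quad l:=\overline Z+\frac{\psi'(0+)}q,\label{fl1}\\
\E_0\int_0^{\tau_y}e^{-qt}g(U_t)\,dt=\frac{W*g(y)}{Z(y)}.\label{fl2}
\end{gather}

\section{Bail-out dividend problem with dividend smoothing}\label{sec3}

\subsection{The problem}
Fix discount rates $r(i)>0$, dividend caps $\delta(i)>0$ and a cost of capital $\beta>1$. Put $\Lambda_t=\int_0^tr(H_s)ds$ and $\delta_+=\max_i\delta(i)$. Smoothing is described by three parameters
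\[
\alpha\in[0,1],\qquad k_+\in[0,\infty),\qquad k_-\in(0,\infty].
\]
A strategy from $(x,c,i)\in[0,\infty)\times[0,1]\times E$ is a triple $\pi=(C,\ell,R)$ of the following kind.

\begin{itemize}
\item The declared level $C$ is adapted, c\`adl\`ag, $[0,1]$-valued and of locally finite variation, with $C_{0-}=c$. Its Jordan decomposition is $C=c+C^+-C^-$. If $k_-=\infty$, we require $C^-=0$ and use $\infty\cdot0=0$.
\item The dividend rate $\ell$ is progressively measurable, and $\alpha\delta(H_t)C_t\le\ell_t\le\delta(H_t)C_t$ for a.e.\ $t$. We put $L_t=\int_0^t\ell_sds$.
\item The injection $R$ is adapted, c\`adl\`ag and nondecreasing, with $R_{0-}=0$ and $U:=x+X-L+R\geq0$.
\end{itemize}

The expected net present value (NPV) and the value function are
\[
J(\pi)=\E_i\int_{[0,\infty)}e^{-\Lambda_t}\big(dL_t-\beta\,dR_t-k_+dC^+_t-k_-dC^-_t\big),\qquad V(x,c,i)=\sup_\pi J(\pi).
\]
For $x<0$ we set $V(x,c,i)=V(0,c,i)+\beta x$.

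\begin{remark}\rm
The choice $\alpha=1$, $k_-<\infty$ charges proportional costs for changing the dividend rate, measured as a fraction of the cap. For constant $\delta$, the choice $k_+=0$, $k_-=\infty$ gives ratcheting if $\alpha=1$. If $0<\alpha<1$, it gives the drawdown constraint, under which the rate may not fall below $\alpha$ times its past maximum. For $\alpha=0$ and $c=1$ we recover the problem of \cite{NPY}.
\end{remark}

The following assumptions hold throughout.

\begin{assump}\label{A1}
$\E|X^i_1|<\infty$ and $\E|J_{ij}|<\infty$ for all $i$ and all $j\neq i$.
\end{assump}

\begin{assump}\label{A2}
If $X^i$ has bounded variation, its drift is larger than $\delta(i)$.
\end{assump}

\begin{assump}\label{A3}
For each $i$, either $\sigma(i)>0$, or $\Pi(i,(-\varepsilon,0))>0$ for all $\varepsilon>0$.
\end{assump}

The first two correspond to the assumptions of \cite{NPY}. The third is not made there. It holds, for example, for exponential, gamma, lognormal and phase-type claims.

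We use the dynamic programming principle in the following form.

\begin{proposition}\label{dpp}
Let $\tau$ be a bounded stopping time, and let $(\xi,\eta)$ be $\cF_\tau$-measurable with values in $[0,\infty)\times[0,1]$. Among strategies on $[\tau,\infty)$ that start from surplus $\xi$ and level $\eta$, the expected NPV, discounted to time zero, has a maximum. This maximum is $\E[e^{-\Lambda_\tau}V(\xi,\eta,H_\tau)]$. Moreover, among the optimal strategies from $(x,c,i)$, there is one that maximizes $\E\int_0^\infty e^{-\Lambda_t}C_t\,dt$.
\end{proposition}

\subsection{Markov-modulated three-curve strategies}
We shall see that $V$ is concave and continuous in $(x,c)$. Writing $V_x$ for the right derivative, define
\begin{align*}
\lo(x,i)&=\max\{c:V(x,c,i)=V(x,0,i)+k_+c\},\\
\up(x,i)&=\min\{c:V(x,c,i)=V(x,1,i)+k_-(1-c)\},\\
b(c,i)&=\inf\{x\ge0:V_x(x,c,i)\le1\}.
\end{align*}
In particular, $\up=1$ if $k_-=\infty$. A strategy \emph{follows the curves} if the following hold almost surely.

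\begin{itemize}
\item[(a)] Capital is injected by reflection at zero: $R_t=R^L_t:=\sup_{s\le t}(L_s-x-X_s)^+$.
\item[(b)] For all $t$, $\lo(U_t,H_t)\le C_t\le\up(U_t,H_t)$. The measure $dC^+$ is carried by $\{t:C_t=\lo(U_t,H_t)\}$, and $dC^-$ by $\{t:C_t=\up(U_t,H_t)\}$.
\item[(c)] For a.e.\ $t$, $\ell_t=\delta(H_t)C_t$ if $U_t>b(C_t,H_t)$, and $\ell_t=\alpha\delta(H_t)C_t$ if $U_t<b(C_t,H_t)$.
\end{itemize}

Thus the level moves only as much as is needed to stay between $\lo$ and $\up$. If $k_-=\infty$, rule (b) gives
\begin{equation}\label{runmax}
C_t=c\vee\sup_{s\le t}\lo(U_s,H_s).
\end{equation}

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the following hold.
\begin{itemize}
\item[(i)] For each $i$, the functions $\lo(\cdot,i)\le\up(\cdot,i)$ and $b(\cdot,i)<\infty$ are nondecreasing.
\item[(ii)] From every initial state there is an optimal strategy that follows the curves. All optimal strategies from that state have the same $L$ and $R$.
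\item[(iii)] Exactly one strategy follows the curves in each of these cases:
\begin{itemize}
\item[(A)] $\sigma(i)>0$ for all $i$, and either $\alpha=1$ or $k_-=\infty$;
\item[(B)] $\alpha=1$ and every $X^i$ is a compound Poisson process with drift.
\end{itemize}
\end{itemize}
\end{theorem}

\subsection{Ratcheting for a spectrally negative L\'evy process}
Suppose that there is one regime, with discount rate $q$ and cap $\delta$, and that $X$ is spectrally negative. A subscript $c$ on $\psi,\Phi,W,Z$ refers to the process $X_t-\delta ct$. For $c\in[0,1]$ and $\theta\in\R$, put
\begin{align*}
v(x;c,\theta)&=\beta\overline Z_c(x)-\big(\beta\psi_c'(0+)+\delta c\big)\overline W_c(x)+\theta Z_c(x),\\
g(x;c,\theta)&=qk_+-\delta+\delta\min_{0\le y\le x}v'(y;c,\theta),\\
\Xi(x;c,\theta)&=\frac{W_c*g(\cdot\,;c,\theta)(x)}{Z_c(x)},\qquad F(c,\theta)=\sup_{x\ge0}\Xi(x;c,\theta).
\end{align*}
Let $a(c)=\inf\{x\geq0:\lo(x)>c\}$, with $\inf\varnothing=\infty$, be the surplus at which the level is raised beyond $c$. Let $c_0=\lo(0)$.

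\begin{theorem}\label{ratchet}
In this setting, let Assumptions \ref{A1}--\ref{A3} hold, and let $\alpha=1$, $k_-=\infty$ and $qk_+<\delta$. Then $\theta(c):=V(0,c)$ is the unique solution on $(c_0,1]$ of
\begin{equation}\label{ode}
\theta'(c)=k_+-F(c,\theta(c)),\qquad\theta(1)=\frac{\delta+\beta\psi_1'(0+)}q-\frac\beta{\Phi_1}.
\end{equation}
The number $c_0$ is the first point, going down from $1$, at which $F(c,\theta(c))=0$, and $c_0=0$ if there is no such point. For $c_0<c<1$, the threshold $a(c)$ is the smallest maximizer of $\Xi(\cdot\,;c,\theta(c))$. Finally, for all $x\ge0$ and $c\in[0,1]$,
\[
V(x,c)=v(x;z,\theta(z))-k_+(z-c),\qquad z=c\vee\lo(x).
\]
\end{theorem}

\subsection{The price of small adjustment costs}
Suppose now that $X$ has no positive jumps and that $\sigma(i)>0$ for all $i$. Let $V^0$, $b^*$ and $U^*$ be the value function, the optimal thresholds and the optimal surplus process of \cite{NPY}, where the rate may be changed freely in $[0,\delta(H_t)]$. Put $\kappa_j=-\delta(j)V^0_{xx}(b^*(j),j)$ and
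\[
p_j(x,i)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\E_i\int_0^\infty e^{-\Lambda_t}1_{\{H_t=j,\ b^*(j)<U^*_t<b^*(j)+\varepsilon\}}\,dt .
\]

\begin{theorem}\label{small}
In this setting, let Assumption \ref{A1} hold and let $\alpha=1$. Then $\kappa_j>0$, the limits $p_j$ exist, and $p_i(x,i)>0$. As $K=k_++k_-\downarrow0$,
\[
V(x,c,i)=V^0(x,i)-K^{2/3}\sum_{j\in E}\Big(\frac{9\,\kappa_j\,\sigma(j)^4}{128}\Big)^{1/3}p_j(x,i)+o(K^{2/3}).
\]
Let $w_j=(3\sigma(j)^2K/(4\kappa_j))^{1/3}$. Consider the strategy that, in regime $j$, sets $C=1$ when $U\ge b^*(j)+w_j$, sets $C=0$ when $U\le b^*(j)-w_j$, leaves $C$ unchanged otherwise, and reflects at zero. Its expected NPV has the same expansion.
\end{theorem}

\begin{remark}\rm
The expansion also holds if every increase costs $k_+$ and every cut costs $k_-$, whatever its size. Such costs dominate the proportional ones, and for the strategy above the two differ only at the first move. Cube-root widths for small switching costs are familiar from the approximations of Dixit \cite{Dixit}.
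\end{remark}

\section{An auxiliary problem with decisions on a time grid}\label{sec4}

\subsection{Elementary properties}
By Fubini's theorem,
\begin{equation}\label{fub}
J(\pi)=\E\int_0^\infty r(H_t)e^{-\Lambda_t}\big(L_t-\beta R_t-k_+C_t^+-k_-C^-_t\big)dt.
\end{equation}

\begin{lemma}\label{basic}
Replacing $R$ by $R^L$ does not lower $J$, and every optimal strategy has $R=R^L$. On $x\ge0$, the function $V$ is bounded, and it is concave and Lipschitz in $(x,c)$. Its slopes in $x$ lie in $[0,\beta]$, and its slopes in $c$ lie in $[-k_-,k_+]$.
\end{lemma}

\begin{proof}
Every strategy has $R\ge R^L$, so the first assertion follows from \eqref{fub} and right-continuity. Assumption \ref{A1} gives $\E\sup_{s\le t}|X_s|=O(1+t)$, and hence $V$ is bounded. The constraints are convex and \eqref{fub} is concave in the strategy, so $V$ is concave.

A strategy can be used unchanged with more initial capital, and with less after an immediate injection. It can be used from another level after an immediate adjustment. This gives the bounds on the slopes. If $k_-=\infty$ and $c'>c$, a strategy from $c$ can instead be used from $c'$ with level $C\vee c'$ and rate $\ell\vee\alpha\delta(H)c'$, the extra dividends being financed by injections. The loss is at most $\beta\delta_+(c'-c)/\min_i r(i)$. So $V$ is Lipschitz in this case too.
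\end{proof}

\subsection{The fixed point argument}
Fix $h>0$. In the auxiliary problem the level may be changed only at the times $nh$. After choosing the level $c_n$ at time $nh$, the company pays a lump sum in $[\alpha\delta(H_{nh})hc_n,\ \delta(H_{nh})hc_n]$. No other dividends are paid, and the surplus is reflected at zero. Let $V^h$ be the value function.

A function is \emph{supermodular} if $f(x,c',i)-f(x,c,i)$ is nondecreasing in $x$ whenever $c'>c$. Let $\cD$ be the set of continuous functions on $\R\times[0,1]\times E$ that are bounded on $x\ge0$, satisfy $f(x,c,i)=f(0,c,i)+\beta x$ for $x\le0$, and are concave and supermodular in $(x,c)$. It is complete for the uniform distance. With $R^0_t=\sup_{s\le t}(-x-X_s)^+$ and $k(u)=k_+u^++k_-u^-$, define
\begin{align*}
T_1f(x,c,i)&=\E_i\Big[e^{-\Lambda_h}f(x+X_h+R^0_h,c,H_h)-\beta\int_{[0,h]}e^{-\Lambda_t}dR^0_t\Big],\\
T_2f(x,c,i)&=\max_{\alpha\delta(i)hc\le m\le\delta(i)hc}\big[m+f(x-m,c,i)\big],\\
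T_3f(x,c,i)&=\max_{0\le c'\le1}\big[f(x,c',i)-k(c'-c)\big].
\end{align*}

\begin{lemma}\label{ops}
Each of $T_1,T_2,T_3$ maps $\cD$ into itself.
\end{lemma}

\begin{proof}
Continuity, boundedness and the form on $x\le0$ are clearly preserved.

The random variable in $T_1f$ equals
\[
e^{-\Lambda_h}\big[f(x+X_h+R_h^0,c,H_h)-\beta R_h^0\big]-\beta\int_0^hr(H_t)e^{-\Lambda_t}R^0_t\,dt .
\]
The map $(x,c,u)\mapsto f(x+X_h+u,c,H_h)-\beta u$ is concave, and it is nonincreasing in $u$. Since $R_t^0$ is convex in $x$, the function $T_1f$ is concave. It is supermodular because $x+X_h+R_h^0$ is nondecreasing in $x$ and does not depend on $c$.

Both $T_2$ and $T_3$ are partial maximizations of concave functions over convex sets, so they preserve concavity. With $A=\delta(i)h$, we have
\[
T_2f(x,c,i)=x+\max\{f(u,c,i)-u:\ x-Ac\le u\le x-\alpha Ac\}.
\]
Hence the right derivative of $T_2f$ in $x$ is
\[
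1+\min\{f_x(x-Ac,c,i)-1,0\}+\max\{f_x(x-\alpha Ac,c,i)-1,0\}.
\]
This is nondecreasing in $c$, because $f_x$ is nonincreasing in its first argument and nondecreasing in its second. So $T_2f$ is supermodular.

Finally, $k$ is convex. Therefore $f(x,c',i)-k(c'-c)$ is supermodular in $(x,c,c')$ on the lattice where it is finite. Maximization in $c'$ preserves this property \cite[Theorem 2.7.6]{Topkis}.
\end{proof}

\begin{proposition}\label{super}
The function $V$ is supermodular, and Theorem \ref{main}(i) holds.
\end{proposition}

\begin{proof}
The Bellman operator of the auxiliary problem is $T_3T_2T_1$. It is a contraction, and its fixed point is $V^h$. By Lemma \ref{ops}, $V^h\in\cD$. We show that $V^h\to V$ pointwise. We use \eqref{fub} and the bound $|R^L_t-R^{L'}_t|\le\sup_{s\le t}|L_s-L'_s|$. Let $N_t$ count the regime switches up to time $t$.

Given an auxiliary strategy with levels $c_n$ and lump sums $\delta(H_{nh})hy_n$, take $C_t=c_n$ and $\ell_t=\delta(H_t)y_n$ on $[nh,(n+1)h)$. Up to time $t$, the cumulative dividends differ by at most $\delta_+h(1+N_t)$. Thus $V\ge V^h-O(h)$.

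Conversely, given a strategy $\pi$, take $c_n=C_{nh}$ and $y_0=C_0$. For $n\geq1$, let $y_n$ be the projection on $[\alpha c_n,c_n]$ of the average of $\ell/\delta(H)$ over $[(n-1)h,nh]$. Sampling does not increase $C^+_t$ or $C_t^-$. Up to time $t$, the cumulative dividends differ by at most
\[
\delta_+\Big(2h+hN_t+\int_0^t|C_s-C_{h\lceil s/h\rceil}|\,ds\Big).
\]
Dominated convergence gives $\liminf V^h\ge J(\pi)$. Hence $V^h\to V$, and $V$ is supermodular.

The difference $V(x,c,i)-V(x,0,i)$ is nondecreasing in $x$ and at most $k_+c$, so $\lo$ is nondecreasing. The argument for $\up$ is symmetric. In $c$, the function $V$ has slope $k_+$ on $[0,\lo]$ and slope $-k_-<k_+$ on $[\up,1]$. Hence $\lo\le\up$. The threshold $b$ is finite because $V$ is bounded, and it is nondecreasing because $V_x$ is nondecreasing in $c$.
\end{proof}

\section{Optimal strategies in continuous time}\label{sec5}

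\subsection{Uniqueness of the optimal dividends}

\begin{lemma}\label{uniq}
The function $V(\cdot,c,i)$ is strictly concave on $[0,\infty)$. Two optimal strategies from the same state have the same $L$ and $R$.
\end{lemma}

\begin{proof}
We first note a consequence of Assumption \ref{A3}. For $j\in E$, $y,\varepsilon>0$ and all small $h>0$,
\begin{equation}\label{supp}
\bP\Big(-y-\varepsilon<\inf_{s\le h}X^j_s<-y\Big)>0.
\end{equation}
Indeed, split off from $X^j$ either its Brownian part or a nonzero compound Poisson process with jumps in $[-\varepsilon/4,0)$. With positive probability, the infimum of this part over $[0,h]$ lies in $[-y-3\varepsilon/4,-y-\varepsilon/4]$. For small $h$, the independent remainder stays in $(-\varepsilon/4,\varepsilon/4)$ with positive probability.

Let $\pi,\pi'$ be optimal from $(x,c,i)$ and $(x',c,i)$. Suppose that $V(\cdot,c,i)$ is affine between $x$ and $x'$; the case $x=x'$ is allowed. The average of $\pi$ and $\pi'$ is then optimal from the midpoint. By Lemma \ref{basic}, its injection $(R+R')/2$ is minimal, so it increases only when $(U+U')/2=0$. Therefore
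\begin{equation}\label{both}
dR\text{ and }dR'\text{ are both carried by }\{t:U_t=U'_t=0\}.
\end{equation}

Suppose that $\bP(U_t>U_t')>0$ for some $t$. There are $j$ and $y,\varepsilon>0$ such that
\[
\{H_t=j,\ U'_t<y,\ U_t>y+3\varepsilon\}
\]
has positive probability. Take $h<\varepsilon/\delta_+$ satisfying \eqref{supp}. With positive conditional probability, $H$ stays at $j$ on $[t,t+h]$ and the increments of $X$ realize the event in \eqref{supp}. Then $U$ stays positive on $[t,t+h]$, while $R'$ must increase there. This contradicts \eqref{both}. By symmetry, $U=U'$. In particular $x=x'$, which proves strict concavity.

It follows that $L-L'=R-R'$. The measure $d(L-L')$ is thus absolutely continuous and carried by $\{t:U_t=0\}$. It remains to see that this set is Lebesgue null. With $Y=X-\int_0^\cdot\delta(H_s)ds$, we have $U_t\ge\sup_{s\le t}(Y_t-Y_s)$. Each process $X^j_s-\delta(j)s$ has unbounded variation or a positive drift, so it enters $(0,\infty)$ immediately \cite[Theorem 6.5]{K}. Time reversal on the last regime interval before $t$ gives $U_t>0$ a.s.\ for every $t>0$.
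\end{proof}

\subsection{Where an optimal strategy acts}
Write $S_t=(U_t,C_t,H_t)$, and consider the following nondecreasing processes and sets of states:
\begin{align*}
A^1&=C^+,&O^1&=\{c>\lo(x,i)\},\\
A^2&=C^-,&O^2&=\{c<\up(x,i)\},\\
A^3&=\textstyle\int_0^\cdot(\delta(H_t)C_t-\ell_t)\,dt,&O^3&=\{x>b(c,i)\},\\
A^4&=\textstyle\int_0^\cdot(\ell_t-\alpha\delta(H_t)C_t)\,dt,&O^4&=\{x<b(c,i)\}.
\end{align*}

\begin{lemma}\label{acts}
For every optimal strategy and each $n$, the measure $dA^n$ a.s.\ gives no mass to $\{t:S_t\in O^n\}$.
\end{lemma}

\begin{proof}
For $n=2$ we may assume $k_-<\infty$. Let $\tau$ be a bounded stopping time. For any strategy, take the NPV collected up to $\tau$, leaving out the adjustment of the level at $\tau$, and add $e^{-\Lambda_\tau}V(U_\tau,C_{\tau-},H_\tau)$. By Proposition \ref{dpp}, the expectation is at most $V(x,c,i)$, with equality for an optimal strategy. The same holds if the adjustment is included and $C_\tau$ is used.

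\emph{Jumps.} Comparing these two equalities and using Lemma \ref{basic}, we get
\[
V(U_\tau,C_{\tau-},H_\tau)=V(U_\tau,C_\tau,H_\tau)-k(C_\tau-C_{\tau-})\quad\text{a.s.}
\]
By concavity, an upward jump ends at or below $\lo(U_\tau,H_\tau)$, and a downward jump ends at or above $\up(U_\tau,H_\tau)$. Countably many bounded stopping times exhaust the jumps, so the claim holds for the atoms of $dA^n$.

\emph{Localization.} We use concavity and continuity, and for $n=3$ also Lemma \ref{uniq}. They show that each point of $O^n$ has a compact neighborhood $I\times I'\times\{j\}$, with $I$ and $I'$ intervals, on which for some $\varepsilon>0$:
\begin{itemize}
\item the slopes of $V$ in $c$ are at most $k_+-\varepsilon$ if $n=1$, and at least $-k_-+\varepsilon$ if $n=2$;
\item the slopes of $V$ in $x$ are at most $1-\varepsilon$, with $0\notin I$, if $n=3$, and at least $1+\varepsilon$ if $n=4$.
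\end{itemize}
Choose a relatively open neighborhood $B=I_0\times I_0'\times\{j\}$ inside it, and $\rho>0$ such that $I$ contains all nonnegative points within $2\rho$ of $I_0$. Countably many such sets $B$ cover $O^n$.

Fix a rational $s\ge0$ and $h\le\rho/\delta_+$. Let
\[
\tau=\inf\{t\ge s:S_t\notin B\}\wedge(s+h),\qquad\Delta=(A^n_{\tau-}-A^n_s)1_{\{\tau>s\}}.
\]
Let $G$ be the event that, at time $\tau$, the regime switches or $X$ has a jump larger than $\rho$ in absolute value. Such times have an intensity bounded by some $\lambda<\infty$. The compensation formula gives
\begin{equation}\label{comp}
\E[e^{-\Lambda_s}\Delta1_G]\le\lambda h\,\E[e^{-\Lambda_s}\Delta]<\infty .
\end{equation}

\emph{Modifications.} On $\{\tau>s\}$ we change the strategy on $(s,\tau)$ and evaluate it at $\tau$ as above.

For $n=1$, use the level $C'_t=\inf_{s\le u\le t}C_u$, the rate $\ell\wedge\delta(H)C'$, and the same injections. Since $0\le C-C'\le\Delta$, dividends fall by at most $\delta_+h\Delta$, and the surplus does not fall. Put $D=C_{\tau-}-C'_{\tau-}\in[0,\Delta]$. We save increases of total size $\Delta$ and cuts of total size $\Delta-D$. The value at $\tau$ falls by at most $(k_+-\varepsilon1_{G^c})D$. Together, these last two effects give a gain of at least
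\[
e^{-\Lambda_\tau}\big[(k_++k_-)(\Delta-D)+\varepsilon D1_{G^c}\big]\ge e^{-\Lambda_\tau}(\varepsilon\wedge k_-)\Delta1_{G^c}.
\]

For $n=2$, use $C'_t=\sup_{s\le u\le t}C_u$ and the rate $\ell\vee\alpha\delta(H)C'$. Financing the extra dividends by injections costs at most $\beta\delta_+h\Delta$. The last display holds again, with $D=C'_{\tau-}-C_{\tau-}$.

For $n=3$, pay at the rate $\delta(H)C$. The surplus stays positive before $\tau$, because $\Delta\le\rho$. The extra dividends total $\Delta$. The value at $\tau$ falls by at most $(1-\varepsilon)\Delta$ on $G^c$, and by at most $\beta\Delta$ on $G$.

For $n=4$, pay at the rate $\alpha\delta(H)C$ and keep the injections. Dividends fall by $\Delta$. The value at $\tau$ rises by at least $(1+\varepsilon)\Delta1_{G^c}$.

In all four cases, the total discounted gain is at least
\[
e^{-\Lambda_s}\Delta\,(\varepsilon'-Mh-M1_G),
\]
where $\varepsilon'>0$ and $M$ do not depend on $s$ or $h$. Its expectation cannot be positive. By \eqref{comp}, $\Delta=0$ a.s.\ once $h$ is small.

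Every $t>0$ at which $S$ is continuous and belongs to $B$ lies in $(s,\tau)$ for some rational $s$. Since $S$ has only countably many discontinuities, the claim follows for the continuous part of $dA^n$.
\end{proof}

\subsection{The level stays between the curves}

\begin{lemma}\label{between}
Let $\pi$ maximize $\E\int_0^\infty e^{-\Lambda_t}C_tdt$ among the optimal strategies. Then a.s.\ $\lo(U_t,H_t)\le C_t\le\up(U_t,H_t)$ for all $t$.
\end{lemma}

\begin{proof}
By the optional section theorem, it suffices to consider a bounded stopping time $\tau$. Let $\eta$ be either $C_\tau\vee\lo(U_\tau,H_\tau)$ or $C_\tau\wedge\up(U_\tau,H_\tau)$. In both cases
\[
V(U_\tau,C_\tau,H_\tau)=V(U_\tau,\eta,H_\tau)-k(\eta-C_\tau).
\]
Follow $\pi$ up to $\tau$, move the level to $\eta$, and continue optimally as in Proposition \ref{dpp}. If the successive adjustments at time $\tau$ are charged separately, the expected NPV is $V(x,c,i)$. Combining adjustments of opposite signs would save a positive amount, which is impossible. So these adjustments have the same sign, and the resulting strategy $\pi'$ is optimal. By Lemma \ref{uniq}, $\ell'=\ell$ a.e. Any level process lying between $C$ and $C'$ is therefore compatible with $\ell$.

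Take the first choice of $\eta$, and suppose that $\eta>C_\tau$ with positive probability. On that event $C'_\tau\ge\eta>C_\tau$. The positive and negative variations satisfy
\[
(C\vee C')^\pm_t+(C\wedge C')^\pm_t\le C_t^\pm+(C')_t^\pm,
\]
as one sees on each partition of $[0,t]$. By \eqref{fub}, both $(C\vee C',\ell,R)$ and $(C\wedge C',\ell,R)$ are optimal. By right-continuity, the first contradicts the choice of $\pi$.

Take the second choice of $\eta$, and suppose that $\eta<C_\tau$ with positive probability. Then $k_-<\infty$, and on that event $C'_\tau\le\eta<C_\tau\le C_{\tau-}$. There, put
\[
u=\tfrac12(C_\tau-C'_\tau),\qquad\tau'=\inf\{t>\tau:C_t-C'_t<u\}\wedge(\tau+1)>\tau .
\]
The level $C'+u1_{[\tau,\tau')}$ is compatible with $\ell$. It postpones a cut of size $u$, and so saves at least $k_-u(e^{-\Lambda_\tau}-e^{-\Lambda_{\tau'}})>0$. This contradicts the optimality of $\pi'$.
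\end{proof}

\subsection{Proof of Theorem \ref{main}}
Part (i) is in Proposition \ref{super}. Part (ii) follows from Proposition \ref{dpp} and Lemmas \ref{basic}, \ref{uniq}, \ref{acts} and \ref{between}.

For (iii), observe first that the path of $(U,H)$ determines $C$. Indeed, if $C$ and $C'$ satisfy (b) for the same path and the same $c$, the usual argument for Skorokhod problems gives
\[
(C_t-C'_t)^2\le2\int_{[0,t]}(C_s-C'_s)\,d(C-C')_s\le0 .
\]
The resulting functional is non-anticipative. It is Borel because its graph is Borel.

In case (A), let $\pi$ follow the curves and put $\widetilde X=X-L$. By (a) and the above, $U$ and $C$ are fixed non-anticipative functionals of $(\widetilde X,H)$. The same is true of $\ell$, for a.e.\ $t$. This is clear if $\alpha=1$. If $k_-=\infty$, then $b(C_t,j)$ is nondecreasing in $t$ for each $j$. The occupation formula, applied to the c\`adl\`ag version of $U-b(C,j)$, shows that $\{t:U_t=b(C_t,j)\}$ is Lebesgue null. So (c) determines $\ell$.

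Since $\ell/\sigma(H)$ is bounded, Girsanov's theorem now shows that the law of $(\widetilde X,H)$ is the same for all strategies that follow the curves. They have the same expected NPV, so by (ii) they are all optimal. Hence they have the same $L$ and $R$, and therefore the same $C$.

In case (B), $U$ is strictly increasing between the jump times of $(X,H)$, by Assumption \ref{A2}. Consider such an interval, starting at time $s$ in regime $j$. On it, $C_t=C_s\vee\lo(U_t,j)$ and
\[
\dot U=d_j-\delta(j)\big(C_s\vee\lo(U,j)\big),
\]
where $d_j$ is the drift of $X^j$. The right-hand side is nonincreasing in $U$, so the solution is unique. At a jump time, (a) determines $U$, and (b) projects the level on $[\lo,\up]$. \qed

\section{The ratcheting problem}\label{sec6}

We prove Theorem \ref{ratchet}. Write $k=k_+$ and $\gamma=\lo$, and let $v_c,g_c,\Xi_c$ denote $v,g,\Xi$ evaluated at $(c,\theta(c))$. The functions $\gamma$ and $a$ are nondecreasing and right-continuous.

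We have $a(c)<\infty$ for $c<1$. Otherwise \eqref{runmax} would give $V(x,c)\le\delta c/q$ for all $x$, whereas $V(x,1)-k(1-c)$ tends to $\delta/q-k(1-c)>\delta c/q$ as $x\to\infty$. The value of $\theta(1)$ follows from \eqref{fl1} by letting $y\to\infty$.

\subsection{The value below the curve}
By \eqref{fl1}, $v_c(0)=\theta(c)$ is the expected NPV of starting at zero, holding the level $c$ until $U$ hits $x$, and then receiving $v_c(x)$. By Theorem \ref{main}, holding the level until then is optimal if $x\le a(c)$. Dynamic programming therefore gives
\begin{equation}\label{below}
V(x,c)\le v_c(x)\quad\text{for }x\ge0,\qquad\text{with equality for }x\le a(c).
\end{equation}
Since $x\le a(c\vee\gamma(x))$, this proves the last formula of the theorem.

Taking Laplace transforms, one checks that
\[
v_z-v_c=\delta(z-c)\,W_z*(v_c'-1)+(\theta(z)-\theta(c))Z_z .
\]
The function $W_c(x)$ is jointly continuous on $[0,1]\times[0,\infty)$. This follows from the continuity theorem for Laplace transforms, monotonicity in $x$, and the continuity of $W_c(0)$. So $v_c(x)$ is Lipschitz in $c$, with right derivative
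\begin{equation}\label{Y}
Y_c(x)=k+W_c*(qk-\delta+\delta v'_c)(x)-(k-\theta'_+(c))Z_c(x).
\end{equation}
For $x>0$, the derivative $Y_c'(x)$ is jointly continuous apart from the factor $\theta'_+(c)$, which is bounded and right-continuous. On $[0,a(c)]$, by \eqref{below}, $Y_c$ is the right derivative of $V$ in $c$. It is therefore nondecreasing there and at most $k$. By concavity, we also have $qk-\delta+\delta v_c'=g_c$ on this interval.

\subsection{Smooth fit}

\begin{lemma}\label{fit}
For $c<1$ we have $Y_c(a(c))=k$. If $c_0<c<1$, then $a(c)>0$ and $Y_c'(a(c))=0$.
\end{lemma}

\begin{proof}
Start the optimal strategy at $(a(c),c)$. For $z>c$, let $\tau$ be the first time at which $C\ge z$. Using the level $C\vee z$ and financing the extra dividends by injections, we get
\[
V(a(c),z)-V(a(c),c)\ge(z-c)\,\E\Big[ke^{-q\tau}-\beta\delta\int_0^\tau e^{-qt}dt\Big].
\]
The time $\tau$ is at most the first passage time of $X_t-\delta t$ above $a(z)-a(c)$. It tends to zero as $z\downarrow c$, which proves the first claim.

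If $c>c_0$, then $a(c)>0$ by the right-continuity of $\gamma$. By monotonicity, $Y_z'(a(z))\ge0$ for $c\le z<1$. For $x>a(c)$, \eqref{below} gives $v_{\gamma(x)}(x)-v_c(x)\le k(\gamma(x)-c)$. By the first claim, this reads
\begin{equation}\label{double}
\int_c^{\gamma(x)}\int_{a(z)}^xY_z'(y)\,dy\,dz\le0 .
\end{equation}
Let $x\downarrow a(c)$, so that $\gamma(x)\downarrow c_1:=\gamma(a(c))\ge c$. If $c_1=c$, the domain of integration has positive area and shrinks to the point $(c,a(c))$. Hence $Y_c'(a(c))\le0$. If $c_1>c$, then $a(z)=a(c)$ on $[c,c_1)$. Dividing \eqref{double} by $x-a(c)$ gives $\int_c^{c_1}Y_z'(a(c))\,dz\le0$. The integrand is nonnegative and right-continuous, so it vanishes at $c$.
\end{proof}

By \eqref{Y} and Lemma \ref{fit},
\begin{equation}\label{crit}
k-\theta'_+(c)=\Xi_c(a(c))\quad(c<1),\qquad\Xi_c'(a(c))=0\quad(c_0<c<1).
\end{equation}

\subsection{Proof of Theorem \ref{ratchet}}
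For arbitrary $(c,\theta)$, drop these arguments and put
\[
\rho(x)=\frac{(W*g)'(x)}{W(x)}=g(0)+\int_0^x\frac{W(x-y)}{W(x)}\,dg(y),\qquad B=\rho Z-q\,W*g.
\]
Then $\Xi'=WB/Z^2$ and $dB=Z\,d\rho$. The function $g$ is nonincreasing, and by \eqref{logc} the ratio $W(x-y)/W(x)$ is nondecreasing in $x$. So $\rho$ and $B$ are nonincreasing, and $\Xi$ is unimodal. With \eqref{crit}, this gives
\[
\theta'_+(c)=k-F(c,\theta(c)),\qquad c_0<c<1.
\]

For such $c$, the function $g_c$ is strictly decreasing on $[0,a(c)]$, by Lemma \ref{uniq}. The same then holds for $\rho$ and $B$, so $a(c)$ is the smallest maximizer. By \eqref{logc} we also have $\rho(\infty)<\rho(a(c))$, so $\Xi_c$ eventually decreases strictly.

The function $\Xi_1$ also eventually decreases strictly. Otherwise it would be nondecreasing. Then \eqref{fl2} and the strong Markov property would give $\E_x\int_0^\infty e^{-qt}g_1(U_t)dt\ge0$ for all $x$. This is impossible, since $g_1(\infty)=qk-\delta<0$.

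Thus, for each $c\in(c_0,1]$, there are $x_1<x_2$ with $\Xi_c(x_2)<\Xi_c(x_1)$. This inequality persists near $(c,\theta(c))$. There, by unimodality, the supremum defining $F$ may be restricted to $[0,x_2]$. So $F$ is continuous, and Lipschitz in $\theta$, near each such point. This proves \eqref{ode} and the uniqueness of its solution.

It remains to identify $c_0$. On $(c_0,1]$ we have $\theta'<k$, so $F(c,\theta(c))>0$. Suppose that $c_0>0$, so that $\theta'_-(c_0)=k$. For $z<c_0$ and $x\le a(c_0)$,
\[
v_z(x)\ge V(x,z)\ge v_{c_0}(x)-k(c_0-z).
\]
The left-hand version of \eqref{Y} then gives $\Xi_{c_0}(x)\le0$ for $x\le a(c_0)$. If $c_0=1$, this says that $F(1,\theta(1))=0$. If $c_0<1$, then \eqref{crit} gives $\theta'_+(c_0)=k$, so $F(c,\theta(c))\to0$ as $c\downarrow c_0$. Since $F$ is nonnegative and lower semicontinuous, $F(c_0,\theta(c_0))=0$. \qed

\section{Small adjustment costs}\label{sec7}

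We work in the setting of Theorem \ref{small}. All strategies in this section reflect at zero.

\subsection{The problem without adjustment costs}
We use the following results from \cite[Theorem 3.1 and Sections 4--5]{NPY}. The function $V^0(\cdot,j)$ is bounded, concave and $C^2$ on $(0,\infty)$. We have $b^*(j)>0$, $V^0_x(0+,j)=\beta$ and $V^0_x(b^*(j),j)=1$. With $\lambda=r(j)+q_j$,
\begin{equation}\label{rep}
V^0_x(x,j)=\beta-\E_x\int_0^{\tau_0^-}e^{-\lambda t}\big(\beta\lambda-f_j'(\Gamma_t)\big)dt .
\end{equation}
Here $\Gamma$ is $X^j$ refracted at $b^*(j)$ at the rate $\delta(j)$, and $\tau_0^-$ is its first passage time below zero. The function $f_j$ is concave, with $0\le f_j'\le\beta q_j$.

Put $m=\delta(1-V^0_x)$. The HJB equation for $V^0$ and It\^o's formula give
\begin{equation}\label{loss}
V^0(x,i)-J(\pi)=\E\int_0^\infty e^{-\Lambda_t}\big(m^+-C_tm\big)(U_t,H_t)\,dt+\E\int_{[0,\infty)}e^{-\Lambda_t}(k_+dC_t^++k_-dC_t^-).
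\end{equation}

\begin{lemma}
We have $\kappa_j>0$.
\end{lemma}

\begin{proof}
Write $b=b^*(j)$ and $u(x)=\E_xe^{-\lambda\tau_0^-}$. Refracted processes driven by the same noise remain ordered. The integrand $\beta\lambda-f_j'$ in \eqref{rep} is nondecreasing and at least $\beta r(j)$. Hence, for $x<b$,
\[
V^0_x(x,j)-V^0_x(b,j)\ge\frac{\beta r(j)}{\lambda}\big(u(x)-u(b)\big).
\]
Let $W,Z$ be the $\lambda$-scale functions of $X^j$. By \cite[Theorem 5(ii)]{KL}, $u=Z-MW$ on $[0,b]$, where
\[
M=\lambda\,\frac{\int_0^\infty e^{-\varphi y}W(b+y)\,dy}{\int_0^\infty e^{-\varphi y}W'(b+y)\,dy}.
\]
Here $\varphi$ is the positive point at which the Laplace exponent of $X^j_t-\delta(j)t$ equals $\lambda$. By \eqref{logc}, $MW'(b)>\lambda W(b)$, that is, $u'(b-)<0$.
\end{proof}

\subsection{Occupation estimates}
In the next lemma, $C$ may be any progressively measurable process with values in $[0,1]$, and $\ell=\delta(H)C$.

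\begin{lemma}\label{occ}
Fix $(x,i)$.
\begin{itemize}
\item[(i)] There is a constant $M$, independent of $C$, with $\E\int_0^\infty e^{-\Lambda_t}|\phi(U_t)|\,dt\le M\|\phi\|_{L^1}$ for all $\phi$.
\item[(ii)] Suppose that
\begin{equation}\label{close}
\E\int_0^\infty e^{-\Lambda_t}\big|C^n_t-1_{\{U^n_t>b^*(H_t)\}}\big|\,dt\to0 .
\end{equation}
Let $\phi_n$ be bounded probability densities whose supports shrink to $b^*(j)$. Then $\E\int_0^\infty e^{-\Lambda_t}\phi_n(U^n_t)1_{\{H_t=j\}}dt$ converges, and the limit does not depend on the sequences. In particular, $p_j(x,i)$ exists and is this limit.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi\ge0$ be continuous. Apply It\^o's formula to $e^{-\Lambda}\Psi(U)$, where $\Psi=0$ on $(-\infty,0]$, $\Psi'(0)=0$ and $\Psi''=\phi$ on $(0,\infty)$. The reflection contributes nothing, and the compensated small jumps contribute a nonnegative amount, by convexity. Since $0\le\Psi'\le\|\phi\|_{L^1}$, the other terms apart from $\frac12\sigma(H)^2\phi(U)$ have expected discounted integrals of order $\|\phi\|_{L^1}$. This proves (i), first for continuous and then for measurable $\phi$.

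(ii) The difference $U^n-U^*$ has finite variation. Neither reflection nor refraction increases its absolute value, so
\[
|U^n_t-U^*_t|\le\delta_+\int_0^t\big|C^n_s-1_{\{U^n_s>b^*(H_s)\}}\big|\,ds .
\]
Together with (i), this shows that $U^n$ and $\ell^n$ converge in $L^1(e^{-\Lambda_t}dt\,d\bP)$ to $U^*$ and its dividend rate.

Apply It\^o's formula to $e^{-\Lambda}\Psi_n(U^n)1_{\{H=j\}}$, where $\Psi_n$ is built from $\phi_n$ as in (i). The Gaussian term is $\sigma(j)^2/2$ times the quantity of interest. By Taylor's formula and (i), the compensated jumps of size less than $\eta$ contribute at most $M\int_{|z|<\eta}z^2\Pi(j,dz)$.

Now $\Psi_n\to(\cdot-b^*(j))^+$ uniformly. The derivatives $\Psi_n'$ are bounded and converge locally uniformly away from $b^*(j)$. So for fixed $\eta$ all the other terms converge, to limits that involve only $U^*$. Letting $\eta\downarrow0$ proves (ii).
\end{proof}

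For $x\le b^*(i)$, the part of $p_i(x,i)$ accumulated before the first regime switch is positive. This is seen from the resolvent density of the refracted-reflected process \cite[Corollary 4.1]{PY}, which is reproduced in the proof of \cite[Proposition 4.1]{NPY}. The strong Markov property gives $p_i(x,i)>0$ for larger $x$ as well.

\subsection{Proof of Theorem \ref{small}}
In regime $j$, write $y=x-b^*(j)$. Define $D(x,j)=-k_-$ for $y\le-w_j$, $D(x,j)=k_+$ for $y\ge w_j$, and
\[
D_x(x,j)=\frac{\kappa_j}{\sigma(j)^2}(w_j^2-y^2),\qquad|y|\le w_j .
\]
This is consistent because $4\kappa_jw_j^3=3\sigma(j)^2K$. For small $K$, the function $D$ is constant near zero. Its derivative is Lipschitz, and
\[
\tfrac12\sigma(j)^2D_{xx}=-\kappa_jy1_{\{|y|<w_j\}},\qquad|D|\le K,\qquad\|D_x\|_{L^1}=K,\qquad\|D_{xx}\|_{L^1}=O(K^{2/3}).
\]

Let $\pi$ have finite NPV. Since $-k_-\le D\le k_+$, the last term of \eqref{loss} is at least $\E\int e^{-\Lambda_t}D(U_t,H_t)\,dC_t$. Equality holds for the two-threshold strategy $\widehat\pi$ of the theorem. Put $y_t=U_t-b^*(H_t)$ and $\chi_t=1_{\{|y_t|<w_{H_t}\}}$. Integration by parts for $e^{-\Lambda}CD(U,H)$ gives
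\begin{equation}\label{ibp}
\E\int_{[0,\infty)}e^{-\Lambda_t}D(U_t,H_t)\,dC_t=\E\int_0^\infty e^{-\Lambda_t}C_t\kappa_{H_t}y_t\chi_t\,dt+o(K^{2/3}),
\end{equation}
uniformly in $\pi$. Indeed, by Lemma \ref{occ}(i), the compensated jumps of size less than $\eta$ contribute $O(K^{2/3})\max_j\int_{|z|<\eta}z^2\Pi(j,dz)$. For fixed $\eta$, the initial value, drift, discounting, regime switches and larger jumps contribute $O(K)$. The same computation, stopped at successive adjustment times, shows that $\widehat\pi$ has finite expected costs.

On $\{\chi_t=1\}$ we have $m(U_t,H_t)=\kappa_{H_t}y_t+o(K^{1/3})$. By Lemma \ref{occ}(i), the expected discounted time spent there is $O(K^{1/3})$. Inserting \eqref{ibp} in \eqref{loss}, we obtain
\begin{equation}\label{final}
V^0(x,i)-J(\pi)\ge\E\int_0^\infty e^{-\Lambda_t}\Big[\kappa_{H_t}y_t^+\chi_t+(m^+-C_tm)(U_t,H_t)(1-\chi_t)\Big]dt+o(K^{2/3}).
\end{equation}
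The second term in brackets is nonnegative. For $\widehat\pi$ it vanishes, and \eqref{final} is an equality. So the loss of $\widehat\pi$ is $O(K^{2/3})$, and hence so is the loss of an optimal strategy.

We have $m^+-Cm=|m|\,|C-1_{\{y>0\}}|$, and $|m|$ is bounded away from zero outside any neighborhood of $b^*$. By \eqref{loss} and Lemma \ref{occ}(i), both families of strategies satisfy \eqref{close} as $K\downarrow0$. Apply Lemma \ref{occ}(ii) with the densities $2yw_j^{-2}1_{\{0<y<w_j\}}$. For both families, the first term in \eqref{final} contributes
\[
\sum_j\tfrac12\kappa_jw_j^2\,p_j(x,i)+o(K^{2/3}).
\]
This gives matching upper and lower bounds for $V^0-V$. Since $\frac12\kappa_jw_j^2=(9\kappa_j\sigma(j)^4/128)^{1/3}K^{2/3}$, the proof is complete. \qed

\appendix
\section{Proof of Proposition \ref{dpp}}\label{secA}

By the strong Markov property, the conditional expected NPV of any continuation is at most $e^{-\Lambda_\tau}V(\xi,\eta,H_\tau)$. Conversely, divide the state space into countably many cells of diameter $\varepsilon$, and choose an $\varepsilon$-optimal strategy at one point of each cell. The modifications in the proof of Lemma \ref{basic} transfer it to the rest of the cell at a cost $O(\varepsilon)$. Using these strategies after $\tau$ identifies the supremum.

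To show that it is attained, take minimal injections and regard $(C,\ell)$ as an element of the Hilbert space of progressively measurable pairs in $L^2(1_{\{t\ge\tau\}}e^{-\Lambda_t}dt\,d\bP)$. The superlevel sets of the expected NPV are bounded and convex. We claim that they are closed.

Let $(C^n,\ell^n)$ lie in such a set and converge to $(C,\ell)$. After passing to a subsequence, we may assume that they converge almost everywhere. The constraint on $\ell$ passes to the limit. The cumulative dividends and injections converge locally uniformly, and their expected NPVs converge by domination.

By Fatou's lemma, the lower limit of the pathwise discounted adjustment costs is a.s.\ finite. Fix such a path and a subsequence that attains this lower limit. Since $k_->0$ and $(C^n)^+\le(C^n)^-+1$, the variations along this subsequence are locally bounded. By Helly's theorem, $C$ agrees a.e.\ with the c\`adl\`ag function of finite variation
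\[
t\mapsto\lim_{h\downarrow0}\frac1h\int_t^{t+h}C_s\,ds .
\]
This version is adapted, and it is nondecreasing from $\eta$ if $k_-=\infty$. For a.e.\ $t$, its positive and negative variations up to $t$ are at most the lower limits of those of $C^n$. The representation \eqref{fub} and Fatou's lemma now prove the claim.

The superlevel sets are therefore weakly compact. Hence the set of maximizers is nonempty and weakly compact, and the continuous linear functional $\E\int e^{-\Lambda_t}C_t\,dt$ attains its maximum on it. \qed

\begin{thebibliography}{99}

\bibitem{AAM20} H. Albrecher, P. Azcue and N. Muler, Optimal ratcheting of dividends in insurance, \emph{SIAM J. Control Optim.} 58 (2020).

\bibitem{AAM23} H. Albrecher, P. Azcue and N. Muler, Optimal dividends under a drawdown constraint and a curious square-root rule, \emph{Finance Stoch.} 27 (2023).

\bibitem{APP} F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal dividend problem for a spectrally negative L\'evy process, \emph{Ann. Appl. Probab.} 17 (2007).

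\bibitem{Beckmann} M. J. Beckmann, Production smoothing and inventory control, \emph{Oper. Res.} 9 (1961).

\bibitem{Dixit} A. Dixit, Analytical approximations in models of hysteresis, \emph{Rev. Econom. Stud.} 58 (1991).

\bibitem{GX24} C. Guan and Z. Q. Xu, Optimal ratcheting of dividend payout under Brownian motion surplus, \emph{SIAM J. Control Optim.} 62 (2024).

\bibitem{GX26} C. Guan and Z. Q. Xu, Dividend ratcheting and capital injection under the Cram\'er--Lundberg model: strong solution and optimal strategy, arXiv:2604.04641.

\bibitem{K} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010).

\bibitem{Lintner} J. Lintner, Distribution of incomes of corporations among dividends, retained earnings, and taxes, \emph{Amer. Econ. Rev.} 46 (1956).

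\bibitem{MNPY} D. Mata L\'opez, K. Noba, J.-L. P\'erez and K. Yamazaki, Optimal dividends and capital injection: a general L\'evy model with extensions to regime-switching models, arXiv:2306.12374.

\bibitem{Noba} K. Noba, Stochastic control with dividend payments and capital injections for Markov additive processes, arXiv:2604.00190.

\bibitem{NPY} K. Noba, J.-L. P\'erez and X. Yu, On the bail-out dividend problem for spectrally negative Markov additive models, arXiv:1901.03021.

\bibitem{RS} \emph{Optimal ratcheting of dividends in a regime-switching Brownian risk model}, preprint, arXiv:2612.46208.

\bibitem{PY} J.-L. P\'erez and K. Yamazaki, On the refracted-reflected spectrally negative L\'evy processes, \emph{Stoch. Process. Appl.} 128 (2018).

\bibitem{PYY} J.-L. P\'erez, K. Yamazaki and X. Yu, On the bail-out optimal dividend problem, \emph{J. Optim. Theory Appl.} 179 (2018).

\bibitem{Pistorius} M. R. Pistorius, On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum, \emph{J. Theoret. Probab.} 17 (2004).

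\bibitem{Sobel} M. J. Sobel, Production smoothing with stochastic demand I: finite horizon case, \emph{Management Sci.} 16 (1969).

\bibitem{Topkis} D. M. Topkis, \emph{Supermodularity and Complementarity}, Princeton University Press, 1998.

\bibitem{WXY} W. Wang, R. Xu and K. Yan, Optimal ratcheting of dividends with capital injection, \emph{Math. Oper. Res.}

\end{thebibliography}

\end{document}
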